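# The Number of Active Sensors in Optimal Gaussian Quantize-and-Bin Schemes: A Threshold at the Gauss-Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian process on an interval is sampled by $N$ equally spaced sensors, which describe their samples to a collector by quantize-and-bin coding with Gaussian test channels. We optimize the test channels and ask how many sensors remain active. We treat processes with a regular autocorrelation and a spectral density decaying like $|\omega|^{-1-\beta}$, $0<\beta<2$, at sum rates $R$ between a large constant and a small multiple of $N$. For the Gauss-Markov process, where $\beta=1$, every optimal design uses $\Theta(N)$ sensors. For $\beta<1$ it uses at least a fixed power of $N$, up to a factor polynomial in $R$. For $1<\beta<2$ it uses only $\Theta(R)$ sensors, however large $N$ is. Optimality is meant within this class of schemes.

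## I. Introduction

A dense sensor network has many more sensors than it has bits to deliver. It can give every sensor a vanishing share of the sum rate, or give a few sensors a substantial share and ignore the other samples. This paper asks which choice is optimal in the standard separation-based scheme.

Liu and Ulukus [1] studied the reconstruction of a Gauss-Markov process over a cooperative multiple access channel with sum power $P(N)$. Their scheme runs a quantize-and-bin code [3], [4] at sum rate $\Theta(\log(NP(N)))$, and it is order-optimal over a wide range of powers. They later extended this to other Gaussian processes [2]. The scheme gives all sensors the same test channel. Here we keep the code and let each sensor have its own test channel.

Kashyap, Lastras-Montaño, Xia and Liu [5] showed that identical test channels need only a bounded sum rate as $N\to\infty$, and Neuhoff and Pradhan [6] computed the dense-sampling limit. A scheme in [5] activates a fixed number of sensors at a time, but it does not use binning. With binning, redundancy between neighbors is removed, and there is no evident reason to switch a sensor off.

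Chen, Zhang, Berger and Wicker [4] optimized the rate allocation in the CEO problem, where sensors with poor observations are switched off. Our sensors all take noiseless samples. Boda and Narayan [7] and Kipnis, Eldar and Goldsmith [8] studied sampling under a rate constraint with a single encoder, for which additional samples never hurt.

We show that the answer changes abruptly at the Gauss-Markov process. Take the autocorrelation $e^{-|\tau|^\beta}$ and a sum rate of order $\log N$, which is the rate in [1] under a constant total or constant per-sensor power. Among Gaussian test channels, every optimal choice activates

- at least a fixed power of $N$ sensors if $0<\beta<1$;
- $\Theta(N)$ sensors if $\beta=1$;
- $\Theta(\log N)$ sensors if $1<\beta<2$.

Nothing in the objective charges for activating a sensor. To our knowledge, neither this sparsity nor its threshold has been noted before.

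Discrete optimizers are familiar from amplitude-constrained channels [9] and rate-distortion theory [10]. Our proofs are closer to work on pairwise interaction energies. From [11] we take the idea of averaging the first variation around a support point, and from [12] the idea of testing the second variation on nearby support points. In our problem the interaction kernel depends on the unknown design, and it has to be controlled uniformly in $N$ and in the rate.

## II. System Model

Let $S(t)$ be a zero-mean stationary Gaussian process with autocorrelation $C(\tau)$. It is to be reconstructed on $I=[0,T_0]$ under mean squared error, and successive snapshots are independent. Sensor $i$ sits at $t_i=(i-1)T_0/(N-1)$. The samples have covariance matrix $\Sigma_N$.

A *design* is a vector $q\in[0,\infty)^N$, which we identify with the measure $\sum_i q_i\delta_{t_i}$. Sensor $i$ uses the test channel $U_i=\sqrt{q_i}\,S(t_i)+Z_i$, with independent standard Gaussian $Z_i$. It is *active* if $q_i>0$. We write $A$ for the number of active sensors.

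Let $G(x,y)$ be the conditional covariance of $S(x)$ and $S(y)$ given $U_1,\dots,U_N$. Quantization and binning [3], [4] achieve the sum rate and distortion
$$
R=\tfrac12\log\det\big(\mathbf I+\operatorname{diag}(q)\Sigma_N\big),\qquad D=\frac1{T_0}\int_I G(t,t)\,dt. \tag{1}
$$
Theorem 1 of [1] is the case of equal $q_i$. We regard the channel as a sum-rate budget that may be divided freely.

A design is *optimal* if, for some $\mu>0$, it minimizes
$$
J(q)=2R+\mu T_0D. \tag{2}
$$
Minimizers exist because $J\ge\log(1+C(0)\sum_i q_i)$. They lie on the lower convex envelope of the pairs (1), and the rest of that envelope is reached by time sharing between two minimizers with the same $\mu$. Adding the minimality inequalities for two multipliers shows that the rate of a minimizer is nondecreasing in $\mu$.

Logarithms are natural. The letter $c$ denotes positive constants that may change between occurrences. They depend on the process and on $T_0$, but not on $N$, $\mu$ or $q$. We write $X\asymp Y$, or $X=\Theta(Y)$, if $Y/c\le X\le cY$.

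## III. The Gauss-Markov Process and Its Neighbors

Put $\gamma(\tau)=C(0)-C(\tau)$. We say that the process has *index* $\beta\in(0,2)$ if the following hold for some $a,b>0$.

- **(A1)** The spectral density $F$ is continuous and positive, and $|\omega|^{1+\beta}F(\omega)\to b$ as $|\omega|\to\infty$.
- **(A2)** $\gamma$ is $C^3$ on $(0,\infty)$. For $0\le j\le3$, the $j$th derivative of $\gamma(\tau)-a\tau^\beta$ is $o(\tau^{\beta-j})$ as $\tau\downarrow0$.

Examples are $C(\tau)=e^{-|\tau|^\beta}$ and the Matérn spectra $(\omega^2+\eta^2)^{-(1+\beta)/2}$. At $\beta=1$ both are Gauss-Markov processes, $C(\tau)=\frac{\sigma^2}{2\eta}e^{-\eta|\tau|}$.

*Rescaling by $\ell$* means replacing $S(t)$, $I$, $q_i$ and $\mu$ by $\ell^{-\beta/2}S(\ell t)$, $I/\ell$, $\ell^\beta q_i$ and $\ell^{1+\beta}\mu$. This preserves $R$, $J$ and $A$. For $\ell\le1$ the rescaled process satisfies
$$
|\gamma^{(j)}(\tau)|\le c|\tau|^{\beta-j}\quad(0<|\tau|\le T_0/\ell,\ j\le3),\qquad \frac1{F(\omega)}\asymp(\ell+|\omega|)^{1+\beta}. \tag{3}
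$$
The bound with $j=0$ holds for all $\tau$, and (A2) holds uniformly in $\ell$.

We rescale by $\ell=\mu^{-1/(1+\beta)}$. Thus $\mu=1$, $I=[0,T]$ with $T=T_0/\ell$, and the sensor spacing is $h=T/(N-1)$. We work in the range
$$
T\ge T_*,\qquad h\le1, \tag{4}
$$
where $T_*$ is a sufficiently large constant. Section IV translates (4) into a condition on $R$.

## IV. Properties of Optimal Designs

### A. Arbitrary Stationary Gaussian Processes

For a kernel $M$ and finitely supported signed measures $f,f'$, write $Mf(t)=\int M(x,t)\,df(x)$ and $M(f,f')=\iint M\,df\,df'$. Products of kernels are pointwise. Let $g_x=G(x,\cdot)\in L^2(I,\mu\,dt)$, and define
$$
K(x,y)=C(x-y),\qquad H(x,y)=\langle g_x,g_y\rangle,\qquad \Phi=G-H.
$$

**Lemma 1.** *For an optimal design, $\Phi(x,x)\ge0$ at every sensor, with equality at active sensors. For every signed measure $f$ on the active sensors,*
$$
\Phi^2(f,f)\le\Big\|\int g_x\otimes g_x\,df(x)\Big\|^2. \tag{5}
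$$

*Proof.* Replacing $q$ by $q+\epsilon f$ changes $G(t,t)$ by
$$
-\epsilon\int G(t,x)^2df(x)+\epsilon^2\iint G(t,x)G(x,y)G(y,t)\,df(x)\,df(y)+O(\epsilon^3).
$$
It changes $2R$ by $\epsilon\int G(x,x)\,df-\frac{\epsilon^2}2G^2(f,f)+O(\epsilon^3)$. Since $2GH-G^2=H^2-\Phi^2$,
$$
J(q+\epsilon f)-J(q)=\epsilon\int\Phi(x,x)\,df+\tfrac{\epsilon^2}2(H^2-\Phi^2)(f,f)+O(\epsilon^3).
$$
Mass may be added at any sensor, and may be varied in both directions at active ones. ∎

With $k=Kf$, the resolvent identity gives
$$
Gf=k-\int k(t)g_t\,dq(t),\qquad G(f,f)=K(f,f)-\int k^2dq+G(kq,kq). \tag{6}
$$
The kernel $K-\Phi=(K-G)+H$ is positive semidefinite, so it equals $\langle\theta_x,\theta_y\rangle$ for some vectors $\theta_x$ in a Hilbert space. Put $\theta(f)=\int\theta_x\,df$. If $x$ and $y$ are active, then $\Phi(x,x)=\Phi(y,y)=0$, and hence
$$
-\Phi(x,y)=\kappa(x,y):=\gamma(x-y)-\tfrac12\|\theta_x-\theta_y\|^2. \tag{7}
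$$

### B. Processes of Index $\beta$

On the unit scale, an optimal design is spread evenly whatever the index.

**Lemma 2.** *Let the process have index $\beta\in(0,2)$, and let $q$ be optimal in the range (4). There is a constant $r_0\ge1$ such that:*

1. *$G(x,x)\asymp1$ on $I$, and $\|g_x\|\le c$ at every sensor;*
2. *every subinterval of $I$ of length $r_0$ has $q$-mass at least $1/c$, and every unit interval has $q$-mass at most $c$;*
3. *$R\asymp T$.*

*Proof.* *Step 1: upper bound on $G$.* At a sensor $x$, put $d=G(x,x)$. By the Cauchy-Schwarz inequality and (3), $G(x,t)\ge d-c\sqrt d$ for $|t-x|\le1$. Lemma 1 gives
$$
d\ge\|g_x\|^2\ge(d-c\sqrt d)_+^2 .
$$
So $d$ and $\|g_x\|$ are bounded. Since $h\le1$, $G(x,x)$ is bounded on all of $I$.

*Step 2: lower bound on the mass.* Let $\nu=(1+\beta)/2$, and let $\mathcal W$ be the $L^2$ Sobolev space of order $\nu$ on $\mathbb R$. Then $G$ is the reproducing kernel of $\mathcal W$ under the norm
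$$
\|u\|_q^2=\frac1{2\pi}\int\frac{|\hat u|^2}{F}\,d\omega+\int u^2dq .
$$
Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[-1,1]$ and equal to $1$ near $0$. Applying $u(x)^2\le G(x,x)\|u\|_q^2$ to $u=\chi((\cdot-x)/r)$ gives
$$
\frac1{G(x,x)}\le c\,(r^{-\beta}+\ell^{1+\beta}r)+q([x-r,x+r]). \tag{8}
$$
Choose $r$ large and then $T_*$ large. With Step 1, this proves the lower bound in part 2.

We deduce that
$$
\mu\int_Iu^2dt\le c\|u\|_q^2\qquad(u\in\mathcal W). \tag{9}
$$
Partition $I$ into intervals $E$ with lengths in $[3r_0,6r_0]$, and let $[u]_E$ be the Sobolev-Slobodeckij seminorm of order $\nu$ on $E$. Since $1/2<\nu<3/2$, the Sobolev-Poincaré inequality puts $u$ within $c[u]_E$ of an affine function, uniformly on $E$. The first and last thirds of $E$ each contain a point where $u^2\le c\int_Eu^2dq$. Hence $\sup_Eu^2\le c[u]_E^2+c\int_Eu^2dq$. Summing, and using $\sum_E[u]_E^2\le c\int|\omega|^{2\nu}|\hat u|^2$, proves (9).

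*Step 3: upper bound on the mass.* Let $m(\rho)$ be the largest mass of an interval of length $\rho$. Suppose that $m(1)\to\infty$ along a sequence of optimal designs. Let $\rho$ be the smallest integer power of $2$ with $\rho^\beta m(\rho)\ge1$. Since $m(\rho)\le2m(\rho/2)$ for every $\rho$, we have $\rho\to0$ and $\rho^\beta m(\rho)\le8$.

Rescale once more, by $\rho$. Now $\mu\to0$, every unit interval has mass at most $8$, and some unit interval has mass at least $1$. Inequality (9) is unchanged. Put the origin at an active sensor in that interval. Then $G(0,0)\ge1/c$ by (8). Also $G(0,0)\le c$, since a weighted average of the descriptions in the interval estimates $S(0)$ with bounded error.

Let $\psi=H(0,\cdot)\in\mathcal W$. Lemma 1 gives $\psi(0)=G(0,0)\asymp1$. The reproducing property gives
$$
\langle\psi,u\rangle_q^2=\Big(\mu\int_IG(0,t)u(t)\,dt\Big)^2\le H(0,0)\,\mu\int_Iu^2dt .
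$$
Thus $\|\psi\|_q\le c$ by (9), and $\langle\psi,u\rangle_q\to0$ for every fixed $u\in\mathcal W$. Moreover $|\psi(x)-\psi(y)|\le c|x-y|^{\beta/2}$ by (3).

Along a subsequence, $\psi\to\psi_\infty$ locally uniformly, $q\to q_\infty\ne0$ vaguely, and $\hat\psi/\sqrt F$ converges weakly in $L^2$. Also $F\to b|\omega|^{-2\nu}$ pointwise, with the domination (3). It follows that $\psi_\infty$ belongs to the space of functions
$$
v(x)=v(0)+\frac{\sqrt b}{2\pi}\int(e^{i\omega x}-1)|\omega|^{-\nu}V(\omega)\,d\omega,\qquad [v]^2:=\frac1{2\pi}\int|V|^2<\infty .
$$
It also follows that, for compactly supported $u\in\mathcal W$,
$$
[\psi_\infty,u]+\int\psi_\infty u\,dq_\infty=0. \tag{10}
$$

Splitting $V$ at $|\omega|=1$ writes $v$ as an element of $\mathcal W$ plus a function with bounded first and second derivatives. This shows that $\chi v\in\mathcal W$ and $[\chi v]\le c(|v(0)|+[v])$. By scaling, the functions $u_r=\chi(\cdot/r)\psi_\infty$ have bounded seminorm for $r\ge1$. They converge to $\psi_\infty$ pointwise, hence weakly.

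Substituting $u_r$ in (10) and using Fatou's lemma gives $[\psi_\infty]^2+\int\psi_\infty^2dq_\infty\le0$. So $\psi_\infty=0$, which contradicts $\psi_\infty(0)>0$. This completes part 2. Inequality (8) with $r=1$ then completes part 1.

*Step 4: the rate.* Applying $\log(1+x)\ge x/(1+x)$ to the eigenvalues in (1) gives $2R\ge\int G(x,x)\,dq\ge T/c$.

For the reverse bound, compare $q$ with a design that has unit masses spaced between $1$ and $2$ apart. Its errors are bounded. By the chain rule, its first description costs $O(\log T)$ nats and each later one costs $O(1)$. Hence $2R\le J(q)\le cT$. ∎

Apply part 3 at $T=T_*$ and at $T=N-1$. Since the rate is monotone in $\mu$, there is a constant $c_0$ such that (4) holds for every optimal design with
$$
c_0\le R\le N/c_0. \tag{11}
$$
In the original units, such designs have $D\asymp R^{-\beta}$. They also have $A\ge R/c$ by part 2.

## V. Lower Bounds on the Number of Active Sensors

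### A. Processes Rougher than Gauss-Markov

**Theorem 1.** *Let the process have index $\beta\in(0,1)$, and fix $0<s<\min(1,2-2\beta)$. Every optimal design satisfying (11) has $A\ge N^sR^{-c}$. Here $c$ and $c_0$ may depend on $s$.*

*Proof.* We show that no interior sensor carries much mass. The letter $B$ denotes quantities bounded by $cT^c$.

By (3), $\gamma$ is Hölder continuous of order $\beta$. So (6) and Lemma 2 give
$$
\|\theta_y-\theta_{y'}\|\le B|y-y'|^\beta,\qquad |G(y,y')-G(y,y)|\le B|y-y'|^\beta. \tag{12}
$$
By (7), $\Phi(y,y')=-\gamma(y-y')+O(B|y-y'|^{2\beta})$ for active $y,y'$.

Put the origin at an active sensor at distance at least $2$ from the ends of $I$. Let $x\le1$ be a positive multiple of $h$, and set
$$
f_\pm=\delta_{\pm x}-\delta_0,\qquad k_\pm(y)=Kf_\pm(y)=\gamma(y)-\gamma(y\mp x),\qquad k=k_++k_- .
$$
By (3), $k_\pm^2+|y|^\beta|k|\le cw_x$, where $w_x(y)=x^2(x+|y|)^{2\beta-2}$. From (6),
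$$
\begin{aligned}
\Phi(\delta_0,f_++f_-)&=-2\gamma(x)-\langle g_0,k\rangle-\int\Phi(0,y)k(y)\,dq(y),\\
\Phi(f_\pm,f_\pm)&=2\gamma(x)-\int k_\pm^2dq+\Phi(k_\pm q,k_\pm q)-\|k_\pm\|^2+2\langle k_\pm,G(k_\pm q)\rangle .
\end{aligned}
$$
Twice the first line plus both versions of the second equals $\Phi(x,x)+\Phi(-x,-x)$, which is nonnegative by Lemma 1. The terms in $\gamma(x)$ cancel.

Write $\Delta_x\phi(y)=\phi(y+x)+\phi(y-x)-2\phi(y)$. Replacing $\Phi(0,y)$ by $-\gamma(y)$ costs at most $B\int|y|^\beta w_x\,dq$, and leaves the main term
$$
\int(2\gamma k-k_+^2-k_-^2)\,dq=-\int\Delta_x(\gamma^2)\,dq .
$$
We drop the terms $-\|k_\pm\|^2$. The others satisfy
$$
\begin{aligned}
|\Phi(k_\pm q,k_\pm q)|&\le B\int|k_\pm|\,dq\int|y|^\beta|k_\pm|\,dq,\\
|\langle k_\pm,G(k_\pm q)\rangle|&\le c\|k_\pm\|\int|k_\pm|\,dq,\\
|\langle g_0,k\rangle|&\le B\int_Iw_x\,dt .
\end{aligned}
$$
The last bound uses (12) and $|\int_Ik\,dt|\le cx^2$. That integral consists of second differences of an antiderivative of $\gamma$ at the two ends of $I$.

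Fix $\epsilon>0$. By (A2) and (3), for $T_*$ large, $\Delta_x(\gamma^2)$ differs from $a^2\Delta_x|y|^{2\beta}$ by at most $(\epsilon/2+c|y|^\beta)w_x$. The inequalities of Cauchy-Schwarz and Young now give
$$
a^2\int\Delta_x|y|^{2\beta}\,dq\le\int(\epsilon+B|y|^\beta)\,w_x\,dq+B\int_Iw_x\,dt, \tag{13}
$$
where $B$ depends on $\epsilon$.

We next average over $x$. Put $p=1+2\beta+s$ and
$$
\mathcal K(r,y)=\int_r^\infty x^{-p}\Delta_x|y|^{2\beta}\,dx .
$$
Folding $|z|>1$ onto $|z|<1$ by $z\mapsto1/z$ gives
$$
\mathcal K(0,1)=\mathrm{p.v.}\!\int\frac{|z|^{2\beta}-1}{|z-1|^p}\,dz=\int_{-1}^1\frac{(1-|z|^{2\beta})(|z|^{s-1}-1)}{|1-z|^p}\,dz>0 .
$$
The function $(1+x)^{2\beta}+|1-x|^{2\beta}-2$ changes sign at most once on $x>0$, from negative to positive. Hence $\mathcal K>0$ on the set $r\ge0$, $r+|y|=1$. By continuity and homogeneity, $\mathcal K\asymp(r+|y|)^{-s}$.

On that set, both $x^{-p}w_x$ and the integrand of $\mathcal K$ are dominated for $x\ge r$ by the integrable function $c\min(x^{1-2\beta-s},x^{-1-s})$. So Riemann sums converge uniformly there. Take $r=Lh$, with $L$ a large fixed integer. We may assume $r\le1$, since otherwise $N\le cT$ and the theorem is trivial. Summing over multiples $x$ of $h$ in $[r,1]$, we get
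$$
\sum_x hx^{-p}\Delta_x|y|^{2\beta}\ge\frac{(r+|y|)^{-s}}c-c,\qquad \sum_x hx^{-p}w_x(y)\le c(r+|y|)^{-s}.
$$
The subtracted constant accounts for the omitted terms with $x>1$.

Sum (13) with these weights and choose $\epsilon$ small. Since $s<1$,
$$
\int(r+|y|)^{-s}\big(c^{-1}-B|y|^\beta\big)\,dq(y)\le B .
$$
The integrand is negative only where $|y|\ge1/B$, and that region contributes at least $-B$. Therefore $q(\{0\})\le Bh^s$. The interior sensors have total mass at least $1/c$, so $A\ge h^{-s}/B\ge N^sR^{-c}$. ∎

### B. The Gauss-Markov Process

The exponent in Theorem 1 vanishes as $\beta\uparrow1$. For the Gauss-Markov process we bound the gaps between active sensors instead.

**Theorem 2.** *For the Gauss-Markov process, every optimal design satisfying (11) has $A\ge N/c$.*

*Proof.* Rescaling preserves $\sigma$ and multiplies $\eta$ by $\ell$, so $\eta$ may be taken small. The kernel $G$ is the Green function of $\sigma^{-2}(\eta^2-\partial^2)+q$ on $\mathbb R$. Let $u$ and $-v$ be the logarithmic derivatives of the homogeneous solutions that decay at $-\infty$ and at $+\infty$. Then
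$$
u'=\eta^2-u^2+\sigma^2q,\qquad -v'=\eta^2-v^2+\sigma^2q .
$$
With $d(t)=G(t,t)$ and $z(t)=\int_0^t(u+v)$, it follows that
$$
d=\frac{\sigma^2}{u+v},\qquad d''=2d\,(\eta^2-uv+\sigma^2q),\qquad G(t,t')^2=d(t)\,d(t')\,e^{-|z(t)-z(t')|}.
$$

The error in estimating $S(t)$ from the descriptions to its left is $\sigma^2/(u+\eta)$, and similarly on the right. By Lemma 2, $u\asymp v\asymp1$ on $(r_0,T-r_0)$. On that interval $-d''\asymp1$ between sensors, and $d'$ jumps by at most $cq_i$ at $t_i$.

Let $\psi(t)=\Phi(t,t)/d(t)$. In the coordinate $z$, the function $1-\psi$ is the convolution of $e^{-|z|}$ with $d^2/\sigma^2$ restricted to $I$. Hence
$$
\psi_{zz}-\psi=2d^2/\sigma^2-1. \tag{14}
$$
The right side is $e:=d-\sigma/\sqrt2$ times a factor that is $\asymp1$.

Let $x_0<x_1$ be consecutive active sensors in $[2r_0,T-2r_0]$, with combined mass $m$. Their distance $\Lambda$ is bounded by Lemma 2. We claim that
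$$
\Lambda^2\le ch(\Lambda+m). \tag{15}
$$
We may assume that $\Lambda/h$ exceeds a large constant.

By Lemma 1, $\psi(x_j)=0$ and $\psi(x_j\pm h)\ge0$. The maximum principle for (14) then gives points $y_j$ with $|y_j-x_j|\le h$ and $e(y_j)\ge0$.

Also $\psi\ge0$ at a sensor nearest the midpoint of the gap. Representing this value by the Dirichlet Green function of (14) on the gap gives $\int e\,d\pi\le0$. Here $\pi$ is a probability measure on $[x_0,x_1]$ with density at most $c/\Lambda$. In particular, at least half its mass is at distance at least $\Lambda/c$ from both ends, and its mean lies in $[y_0,y_1]$.

On $[x_0-h,x_1+h]$, write $e=e_0+e_1+e_2$. Here $e_0$ is the affine interpolant of $e$ at $y_0,y_1$. The functions $e_1,e_2$ vanish at $y_0,y_1$ and carry, respectively, the absolutely continuous part and the two atoms of $d''$. Then:

- $\int e_0\,d\pi\ge0$, by the location of the mean;
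- $e_1\ge(t-y_0)(y_1-t)/c$ on $[y_0,y_1]$, and $e_1\ge-ch\Lambda$ elsewhere;
- $|e_2|\le chm$, because each atom is within $h$ of an end of the interval.

Thus $0\ge\Lambda^2/c-ch\Lambda-chm$, which is (15).

These gaps have total length at least $T/2$, and $q(I)\le cT$. By the Cauchy-Schwarz inequality, $T^2/4\le A\sum\Lambda^2\le cAhT$. Hence $A\ge(N-1)/c$. ∎

## VI. An Upper Bound on the Number of Active Sensors

Now let $1<\beta<2$. We show that (5) fails if too many active sensors are close together. Given sensors at $0<\xi_0<\xi\le1/4$ and at the origin, we test it with the normalized second difference
$$
f=\xi^{-\beta}\Big[\delta_\xi-\delta_0-\frac{\xi}{\xi_0}(\delta_{\xi_0}-\delta_0)\Big]. \tag{16}
$$
This measure annihilates affine functions, and it satisfies
$$
\Big|\int\phi\,df\Big|\le\xi^{1-\beta}\operatorname*{osc}_{[0,\xi]}\phi',\qquad \Big|\int\phi\,df\Big|\le2\xi^{2-\beta}\sup_{0<x\le\xi}\frac{|\phi(x)-\phi(0)|}{x^2}. \tag{17}
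$$
The next lemma shows that, on the right side of (5), all such measures act in nearly the same direction.

**Lemma 3.** *Let the index be $\beta\in(1,2)$, and let $q$ be optimal in the range (4). Then $\|g_x-g_y\|\le\|\theta_x-\theta_y\|\le c|x-y|$ on $I$. For $f$ as in (16), $\|\theta(f)\|\le c$, and there is a scalar $|\lambda|\le c$ with*
$$
\int g_x\otimes g_x\,df=\lambda\,g_0\otimes g_0+o(1). \tag{18}
$$
*The error tends to zero in norm as $\xi\to0$, uniformly in all other parameters.*

*Proof.* Put the origin at any point of $I$, and let $f$ have total mass zero and support in $[0,1]\cap I$. Choose three sensors in $[-6,6]$ that are pairwise at least $1$ apart. Let $f^\circ$ be the measure on them that agrees with $f$ on quadratic polynomials, and let $|f^\circ|$ be its total variation.

By (3) and Lemma 2, $\|\theta(f^\circ)\|\le c|f^\circ|$. With $k=K(f-f^\circ)$, the identities (6) give
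$$
\|Gf\|\le\|\theta(f)\|\le c|f^\circ|+\|k\|_{L^2(q)}+\|k\|_{L^2(I)}+c\|k\|_{L^1(q)}. \tag{19}
$$

First take $f=(\delta_y-\delta_0)/y$ with $0<y\le1$. Then $|f^\circ|\le c$ and $|k(t)|\le c(1+|t|)^{\beta-3}$. For $|t|\le12$ this follows from the bound on $\gamma'$. For $|t|>12$, subtract the quadratic Taylor polynomial of $\gamma(t-\cdot)$ and use the bound on $\gamma'''$.

Since $\beta-3<-1$ and unit intervals have bounded mass, (19) is bounded. This proves the Lipschitz estimate.

Next take $f$ as in (16). Now $|f^\circ|\le c\xi^{2-\beta}$. By (3), $\gamma'$ is Hölder continuous of order $\beta-1$. So (17) and the same Taylor argument give
$$
|k(t)|\le c\quad(|t|\le\sqrt\xi),\qquad |k(t)|\le c\,\xi^{1-\beta/2}(1+|t|)^{\beta-3}\quad(|t|>\sqrt\xi).
$$
Hence $\|\theta(f)\|\le c$. In the identity $Gf=Gf^\circ+k-\int k(t)g_t\,dq$, the first two terms are $o(1)$ in norm, and so is the integral over $|t|>\sqrt\xi$. On the remaining set $\|g_t-g_0\|\le c\sqrt\xi$. Thus
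$$
Gf=\tfrac\lambda2\,g_0+o(1),\qquad \lambda=-2\int_{|t|\le\sqrt\xi}k\,dq .
$$
Finally,
$$
\int g_x\otimes g_x\,df=g_0\otimes Gf+Gf\otimes g_0+\int(g_x-g_0)^{\otimes2}df,
$$
and the last term is $O(\xi^{2-\beta})$ by (17). ∎

On the left side of (5), in contrast, second differences at widely separated scales are nearly orthogonal. This yields the main estimate.

**Lemma 4.** *Under the assumptions of Lemma 3, every unit interval contains at most $c$ active sensors.*

*Proof.* Suppose that the number of active sensors in some unit interval tends to infinity along a sequence of optimal designs. Fix $n\ge2$. All limits below are taken along this sequence.

*Choice of points.* Start with these sensors, and let $\delta$ be their diameter. Cut their convex hull into $L\ge3$ equal parts and keep a most populated part. One of the two extreme points is at distance at least $\delta/3$ from that part. Record it, and repeat with the sensors that were kept.

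After $2n+2$ steps, put the origin at a surviving sensor and discard the first recorded point. Among the other recorded points, $n+1$ lie on one side of the origin. Let $L\to\infty$ slowly, and reflect if necessary. We obtain active sensors at $0$ and at $\xi_0<\dots<\xi_n$, with $\xi_0>0$ and
$$
\xi_n\to0,\qquad \xi_{j-1}/\xi_j\to0 .
$$
For $1\le j\le n$, let $f_j$ be (16) with $\xi=\xi_j$. Put $M=\kappa^2$, which equals $\Phi^2$ on active sensors by (7).

*Diagonal terms.* By (A2) and the Lipschitz bound on $\theta$, if $y\downarrow0$ and $x/y\downarrow0$ then
$$
\kappa(0,y)\sim ay^\beta,\qquad \kappa(0,y)-\kappa(x,y)\sim a\beta\,xy^{\beta-1}. \tag{20}
$$
Put $r=\xi_j/\xi_0$. Since $M(x,x)=0$,
$$
M(f_j,f_j)=2\xi_j^{-2\beta}\Big[r\big(M(0,\xi_j)-M(\xi_0,\xi_j)\big)-M(0,\xi_j)-r(r-1)M(0,\xi_0)\Big].
$$
The last term contributes $O(r^{2-2\beta})$, which vanishes because $\beta>1$. Therefore
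$$
M(f_j,f_j)\to2(2\beta-1)a^2. \tag{21}
$$

*Cross terms.* Let $1\le i<j$. Then
$$
M(f_i,f_j)=\xi_j^{-\beta}\big[Mf_i(\xi_j)-Mf_i(0)\big]-\xi_j^{1-\beta}\,\frac{Mf_i(\xi_0)-Mf_i(0)}{\xi_0}.
$$
With $r=\xi_i/\xi_0$, the estimates (20) give $Mf_i(0)=O(\xi_i^\beta)$ and
$$
Mf_i(\xi_0)-Mf_i(0)=\xi_i^{-\beta}\big[M(\xi_0,\xi_i)-M(0,\xi_i)+(2r-1)M(0,\xi_0)\big]=O(\xi_0\xi_i^{\beta-1}).
$$
These terms contribute $O((\xi_i/\xi_j)^{\beta-1})$, which tends to zero.

For the remaining term, put $\phi(x)=\kappa(x,\xi_j)-\kappa(0,\xi_j)$, so that
$$
Mf_i(\xi_j)=2\kappa(0,\xi_j)\int\phi\,df_i+\int\phi^2df_i .
$$
On $[0,\xi_i]$ we have $|\phi(x)|\le c\xi_j^{\beta-1}x$. By (17), the second integral is $O(\xi_j^{2\beta-2}\xi_i^{2-\beta})=o(\xi_j^\beta)$. For the first, write
$$
\phi(x)=\gamma(\xi_j-x)-\gamma(\xi_j)+\langle\theta_x-\theta_0,\theta_{\xi_j}-\theta_0\rangle-\tfrac12\|\theta_x-\theta_0\|^2 .
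$$
Lemma 3 and (17) give $\int\phi\,df_i=O\big((\xi_i/\xi_j)^{2-\beta}+\xi_j+\xi_i^{2-\beta}\big)\to0$. Hence
$$
M(f_i,f_j)\to0. \tag{22}
$$

*Contradiction.* Let $\lambda_j$ be the scalar in (18) for $f_j$. Along a subsequence, some fixed pair $i<j$ has $|\lambda_i-\lambda_j|\le c/n$. Apply (5) to $f_i-f_j$. By (18), (21) and (22),
$$
4(2\beta-1)a^2\le c/n^2,
$$
with $c$ independent of $n$. This is false for large $n$. ∎

**Theorem 3.** *Let the process have index $\beta\in(1,2)$. Every optimal design satisfying (11) has*
$$
R/c\le A\le cR .
$$
*Moreover, at least $R/c$ sensors have conditional rate $I(S(t_i);U_i\mid (U_j)_{j\ne i})\ge1/c$.*

*Proof.* Lemmas 2 and 4 give $A\asymp T\asymp R$. They also show that every subinterval of $I$ of length $r_0$ contains a sensor with $q_i\ge1/c$. Its conditional rate is $-\frac12\log(1-q_iG(t_i,t_i))\ge1/c$. ∎

Thus a constant fraction of the active sensors each send at least a constant number of nats, however the binning divides the sum rate.

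## VII. Comparison of the Lower and Upper Bounds

In the medium power region of [1], the source code runs at $R=\Theta(\log(NP(N)))$. This tends to infinity and is $O(N^{1/3})$, so (11) holds for large $N$. If the budget is met by time sharing, the two designs have the same $\mu$, and both have rates of this order by Lemma 2. Theorems 1–3 then give the following counts.

| Process | Active sensors in the range (11) | When $R=\Theta(\log N)$ |
|---|---|---|
| Index $0<\beta\le\frac12$ | at least $N^sR^{-c}$, for each $s<1$ | $N^{1-o(1)}$ |
| Index $\frac12<\beta<1$ | at least $N^sR^{-c}$, for each $s<2-2\beta$ | at least $N^{2-2\beta-o(1)}$ |
| Gauss-Markov | $\Theta(N)$ | $\Theta(N)$ |
| Index $1<\beta<2$ | $\Theta(R)$ | $\Theta(\log N)$ |

The bounds meet in order in the last two rows, and in exponent in the first row when $R=\Theta(\log N)$. In the second row we do not know the true exponent. For the families $e^{-|\tau|^\beta}$ and $(\omega^2+\eta^2)^{-(1+\beta)/2}$ with $0<\beta<2$, at a fixed large rate, the number of active sensors stays bounded as $N\to\infty$ if and only if $\beta>1$.

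These counts concern exact optimizers. For every $\beta$, the comparison design in Lemma 2 already attains the optimal order $R^{-\beta}$ with $O(R)$ sensors. An order-wise analysis of the distortion therefore cannot detect the threshold. The counts also concern source coding only, and a sensor that describes nothing may still serve as a relay.

## VIII. Conclusion

We optimized the Gaussian test channels in the quantize-and-bin scheme for dense sensor networks, under (A1)–(A2) and in the rate range (11). For the Gauss-Markov process, an optimal design uses a constant fraction of the sensors. For every index $1<\beta<2$, it uses a number proportional to the sum rate, regardless of how many are deployed. Our results do not cover mean-square differentiable processes, non-Markov processes of index $1$, or codes outside this class.

## References

[1] N. Liu and S. Ulukus, "Optimal distortion-power tradeoffs in sensor networks: Gauss-Markov random processes," *Proc. IEEE ICC*, 2006.

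[2] N. Liu and S. Ulukus, "Scaling laws for dense Gaussian sensor networks and the order optimality of separation," *IEEE Trans. Inf. Theory*, 2007.

[3] T. J. Flynn and R. M. Gray, "Encoding of correlated observations," *IEEE Trans. Inf. Theory*, 1987.

[4] J. Chen, X. Zhang, T. Berger and S. B. Wicker, "An upper bound on the sum-rate distortion function and its corresponding rate allocation schemes for the CEO problem," *IEEE J. Sel. Areas Commun.*, 2004.

[5] A. Kashyap, L. A. Lastras-Montaño, C. Xia and Z. Liu, "Distributed source coding in dense sensor networks," arXiv:0710.3974.

[6] D. L. Neuhoff and S. S. Pradhan, "Information rates of densely sampled data: Distributed vector quantization and scalar quantization with transforms for Gaussian sources," *IEEE Trans. Inf. Theory*, 2013.

[7] V. P. Boda and P. Narayan, "Sampling rate distortion," arXiv:1607.04143.

[8] A. Kipnis, Y. C. Eldar and A. J. Goldsmith, "Fundamental distortion limits of analog-to-digital compression," arXiv:1601.06421.

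[9] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, 1971.

[10] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, 1994.

[11] D. Balagué, J. A. Carrillo, T. Laurent and G. Raoul, "Dimensionality of local minimizers of the interaction energy," *Arch. Ration. Mech. Anal.*, 2013.

[12] J. A. Carrillo, A. Figalli and F. S. Patacchini, "Geometry of minimizers for the interaction energy with mildly repulsive potentials," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 2017.
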